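# Approximately Maximizing All Delay Sensitive Rewards at Once in Single Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a preemptive single server queue with known job sizes, in which every job earns the same bounded, nonnegative, non-increasing function of its sojourn time. We ask how much is lost by a service discipline that is not told this function. In every stable GI/GI/1 queue, preemptive shortest job first with random tie-breaking earns at least $1/7$ of the long-term average reward of an optimal schedule that knows both the function and the future. Shortest predicted sojourn time (SPST) and several classical disciplines have no constant guarantee. For arbitrary arrivals and job sizes in a known range $[1,P]$, the best loss factor of a randomized discipline is $(1+o(1))\ln P$.

## I. Introduction

In many queuing systems, a job with sojourn time $W$ is worth $f(W)$ for some non-increasing function $f$. The scheduler may know little about $f$, as the following examples show.

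1. *Quantum information processing:* For qubits that suffer erasures while they wait, the capacity of the queue is proportional to $\mathbb E[e^{-\kappa W}]$ [2]. The decoherence rate $\kappa$ depends on the device and its environment.
2. *Multimedia streaming:* The delay that a packet can tolerate depends on a playout buffer that the server does not see.
3. *Online services:* The effect of delay on satisfaction is hard to measure, and one schedule may be judged against several delay targets.

It is therefore natural to look for one discipline that is good for all $f$ at once. This paper shows that the arrival process decides whether such a discipline exists.

### A. Related work and Motivation

Shortest remaining processing time (SRPT) minimizes the mean sojourn time [3]. For nonlinear rewards, Shree S, Mandal, Chatterjee and Jagannathan [1] found in simulations that no classical discipline is always the best. They proposed SPST, which serves the job whose time in the system plus remaining size is least. For equal job sizes, a family of two-point interarrival laws and $\kappa\ge\ln2$, they proved that SPST earns at least as much as first come first serve (FCFS). SPST was designed for rapidly decaying rewards, yet its definition does not involve $f$. This suggests our question: how close to optimal can a discipline that ignores $f$ be for every $f$?

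Earlier guarantees for rewards mostly give the rewards to the scheduler. Awerbuch, Azar and Regev [4] obtain a constant competitive ratio for benefit functions that do not fall too quickly. Chan and Bambos [5] bound the loss of a non-preemptive greedy rule in terms of the spread of the service times. When jobs cannot wait and weights decrease with size, Woeginger [6] obtains ratio $4$, and Fung, Poon and Zheng [7] obtain randomized ratio $2$. The latter algorithm only compares weights, and we use a version of it as a subroutine. Borodin, He and Mottu [8] treat such weights for jobs with known deadlines and restarts.

The closest result we know is due to Im, Moseley and Pruhs [9]. They show that highest density first is constant competitive for minimizing all non-decreasing delay costs at once, provided that its server is more than twice as fast as that of the optimum. For unit weights, this rule is preemptive shortest job first (PSJF). We maximize rewards and allow no extra speed. Work on tail-optimal scheduling [10], [11] concerns $\mathbb P(W>D)$ as $D\to\infty$, whereas a guarantee for all rewards must cover every $D$.

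### B. Contributions

Throughout, preemption is free, sizes are known on arrival, and rewards are bounded, nonnegative and non-increasing.

Our main result concerns stable GI/GI/1 queues, which include the stochastic model of [1]. PSJF with random tie-breaking earns at least $1/7$ of the optimal reward for every $f$, even against a schedule that knows the future. It uses neither $f$ nor the input distributions. The proof also gives an explicit formula for the optimal reward up to a factor $7$.

We then show that no positive constant can replace $1/7$ for SPST, SRPT, FCFS, last come first serve (LCFS), processor sharing (PS), or PSJF with ties broken by arrival order. This holds already for exponential rewards and integer data.

Some assumption on the arrivals is necessary. For arbitrary arrivals and sizes in a known range $[1,P]$, the best loss factor of a randomized discipline lies between $1+\ln P$ and $\ln P+O(\ln\ln P)$. The lower bound holds even if the sizes are i.i.d., the future is known, and only the rate $\kappa$ of an exponential reward is hidden.

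### C. Organization

Section II sets up the model. Sections III and IV treat arbitrary and stochastic arrivals, respectively. Section V proves the main estimate. The proofs of the lemmas and the counterexamples are in the Appendix.

## II. System Model

Job $i$ arrives at time $T_i$ and reveals its size $S_i>0$. A server of unit rate may preempt and resume jobs, and may divide its rate among them. Time is continuous. The sojourn time of job $i$ is $W_i$. A *reward function* is a bounded non-increasing map $f:(0,\infty)\to[0,\infty)$.

For a finite set of jobs, let $R_\pi(f)$ be the expected value of $\sum_i f(W_i)$ under a possibly randomized discipline $\pi$. Let $R^*(f)$ be the supremum of this sum over all schedules. Given a deadline $D$, a job is *on time* if $W_i\le D$. For $f=\mathbf 1_{(0,D]}$ we write $N_\pi(D)$ and $N^*(D)$ in place of $R_\pi(f)$ and $R^*(f)$.

Every reward function is a mixture of deadlines:
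$$
f(w)=\int_0^{\sup f}\mathbf 1\{w\in I_y\}\,dy,\qquad I_y=\{w:f(w)>y\}. \tag{1}
$$
Each $I_y$ has the form $(0,D]$ or $(0,D)$, possibly with $D=\infty$. Hence, if $N^*(D)\le cN_\pi(D)$ for all finite $D$, then $R^*(f)\le cR_\pi(f)$ for all $f$. For an open $I_y$, let the deadline increase to its endpoint.

In the stochastic setting, the queue starts empty. The gaps $Y_i=T_{i+1}-T_i$ and the sizes $S_i$ are independent i.i.d. sequences of positive random variables with $\mathbb ES<\mathbb EY<\infty$. We call this a *stable GI/GI/1 queue*, and define
$$
\bar r_\pi(f)=\lim_{n\to\infty}\frac1n\sum_{i=1}^nf(W_i),\qquad
\bar r^*(f)=\limsup_{n\to\infty}\frac1n\mathbb E\,R_n^*(f).
$$
Here $R_n^*$ is the optimum for the first $n$ jobs. For the disciplines of Section IV, the first limit exists almost surely and in mean, by regeneration at the starts of busy periods.

## III. Arbitrary Arrivals and Arbitrary Job Sizes

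Consider randomized online disciplines that may depend on $P>1$ but not on $f$. Let $c(P)$ be the infimum of all $c$ for which some such discipline satisfies $R^*(f)\le cR_\pi(f)$ for every reward function and every finite instance with sizes in $[1,P]$.

**Theorem 1.** *We have $c(P)\ge1+\ln P$, and $c(P)\le\ln P+O(\ln\ln P)$ as $P\to\infty$. The lower bound holds even for disciplines that see the whole instance in advance, for rewards $e^{-\kappa w}$ with $\kappa$ unknown, and in expectation over i.i.d. sizes.*

The expression $1+\ln P$ is familiar from online knapsack problems [12]. The final averaging step in the lower bound and the division of capacity below follow that tradition. Here the unknown quantity is the reward rather than the future input.

For the upper bound, let $P\ge e^4$ and $\varepsilon=1/\ln P$. Let $L$ be the least integer with $(1+\varepsilon)^L\ge P$. Put $\theta_l=(1+\varepsilon)^l$ for $0\le l\le L$ and $\theta_{L+1}=\infty$, and set
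$$
C=1+\frac{L\varepsilon}{1+\varepsilon}\le2+\ln P,\qquad
\alpha_l=\frac1C\Big(1-\frac{\theta_l}{\theta_{l+1}}\Big),\qquad
\Lambda=\frac{4C}{\varepsilon^3}.
$$
The $\alpha_l$ sum to one, and each is at least $\varepsilon/(2C)$.

**Definition 1 (Lane discipline).** The server is divided into lanes $0,\dots,L$ with rates $\alpha_l$. Whenever lane $l$ is free, it takes the most recently arrived untaken job of size at most $\theta_l$, if there is one, and serves it to completion.

**Lemma 1.** *There is a number $c_1=\ln P+O(1)$ such that, for every $D$, no schedule finishes on time more than $c_1N_{\rm lane}(D)$ jobs of size at most $D/\Lambda$.*

Larger jobs are handled by interval selection. Half-open intervals are revealed at their left endpoints. A *selector* holds at most one interval at a time. It can take an interval only when that interval is revealed, and it may abandon the one it holds. The next lemma is a form of [7, Theorem 3.4].

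**Lemma 2.** *There is a randomized selector with the following property for every $x$. The expected number of intervals of length at most $x$ that it completes is at least half the largest number of disjoint intervals of length at most $x$.*

**Definition 2 (Interval disciplines).** Each of these disciplines assigns intervals to jobs, and serves the job whose interval the selector holds.

- Under $\pi_{\rm int}$, job $i$ is assigned $[T_i,T_i+S_i)$.
- Under $\pi_b$, for an integer $b\ge0$, a job with size in $(2^{k-1},2^k]$ has *class* $k$. It is offered an interval of length $2^k$, starting at its arrival or at the end of the last interval assigned to its class, whichever is later. The interval is assigned if it ends within $2^{k+b}$ of the arrival. Otherwise the job is *rejected*.

Rejected and abandoned jobs, and jobs whose intervals are not selected, are served with the unused capacity.

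**Lemma 3.** *Let $2^d\le D<2^{d+1}$ with $d$ an integer. No schedule finishes on time more than $6N_{\pi_{\rm int}}(D)$ jobs with size in $(2^d,D]$, or more than $14N_{\pi_b}(D)$ jobs of class $d-b$.*

*Proof of Theorem 1.* A job with size in $(D/\Lambda,2^d]$ has class $d-b$ for some $b\ge0$ with $2^b<\Lambda$. By Lemmas 1 and 3,
$$
N^*(D)\le c_1N_{\rm lane}(D)+6N_{\pi_{\rm int}}(D)+14\sum_{b\ge0:\,2^b<\Lambda}N_{\pi_b}(D).
$$
None of these disciplines depends on $D$. Choose one at the start, with probability proportional to its coefficient. The coefficients sum to $\ln P+O(\ln\ln P)$, which proves the upper bound.

For the lower bound, fix $K\ge2$ and let the integer $M$ tend to infinity. For $1\le k\le K$, put
$$
p_k=P^{(K-k)/(K-1)},\qquad A_k=M^{2k},\qquad \kappa_k=M^{-2k-1},\qquad T=M^{2K+2},
$$
and let $f_k(w)=e^{-\kappa_kw}$. Sizes are i.i.d., equal to $p_k$ with probability $T^{-2(k-1)}$ for $k\ge2$, and to $p_1$ otherwise. For each $k$, a *level $k$ batch* of $T^{2k-1}$ jobs arrives at every multiple of $A_k$ in $[0,T)$.

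The number of jobs of size $p_k$ in a level $k$ batch is binomial with mean at least $T/2$. It is therefore at least $A_k$ with probability $1-o(1)$. Serving $\lfloor A_k/p_k\rfloor$ of them immediately after each such batch gives
$$
\mathbb E R^*(f_k)\ge(1-o(1))\,T/p_k. \tag{2}
$$

Now take any discipline that does not depend on $k$. Let $y_l$ be the expected fraction of $[0,T]$ that it spends on jobs of size $p_l$. If job $i$ is served at rate $\rho_i(t)$, then
$$
f_k(W_i)\le\frac1{S_i}\int\rho_i(t)\,e^{-\kappa_k(t-T_i)}\,dt. \tag{3}
$$
We split the jobs into three groups.

- By (3), one batch earns at most $1/\kappa_k$. So the batches of level above $k$ earn at most $KT/M$ in total.
- A batch of level $l\le k$ contains on average at most $K/T$ jobs smaller than $p_l$. There are at most $KT$ batches, so such jobs earn at most $K^2$ in expectation.
- All other jobs have sizes in $\{p_1,\dots,p_k\}$. In (3), their service after time $T$ contributes at most $1/\kappa_k\le T/M$. Their earlier service contributes at most $T\sum_{l\le k}y_l/p_l$ in expectation.

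If the discipline has loss factor $c$, then (2) gives
$$
\frac1{p_k}\le c\sum_{l\le k}\frac{y_l}{p_l}+o(1),\qquad 1\le k\le K.
$$
Multiply by $p_k-p_{k+1}$, with $p_{K+1}=0$, and sum over $k$. Since $\sum_ly_l\le1$, letting $M\to\infty$ yields
$$
c\ge1+(K-1)\big(1-P^{-1/(K-1)}\big).
$$
The right side tends to $1+\ln P$ as $K\to\infty$. ∎

## IV. Stochastic Arrivals

The lower bound above superposes batches on many time scales. With renewal arrivals, the loss is bounded by an absolute constant.

### A. Randomized preemptive shortest job first (RPSJF)

**Definition 3 (RPSJF).** Each job receives on arrival an independent label $\zeta_i$, uniform on $(0,1)$. The server always serves a job of least original size, and among those the one with the least label.

This discipline switches only at arrivals and departures. With integer data, it is therefore admissible in the slotted model of [1].

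Let $F$ be the distribution function of $S$, and let $x(u)=\inf\{x:F(x)\ge u\}$. The *rank* of job $i$ is
$$
U_i=F(S_i-)+\zeta_i\big(F(S_i)-F(S_i-)\big).
$$
The ranks are i.i.d. uniform on $(0,1)$. Almost surely, $S_i=x(U_i)$ and RPSJF serves the job of least rank. Thus, for every $u$, the jobs of rank below $u$ form a randomly thinned queue that the other jobs do not disturb. The proof chooses a suitable amount of thinning for each deadline.

### B. Performance of SPST and other disciplines

**Proposition 1.** *Let $\pi$ be SPST, SRPT, FCFS, LCFS (preemptive or not), PS, or PSJF with ties always given to the oldest job or always to the newest. For every $\delta>0$, there are a stable GI/GI/1 queue with integer gaps and sizes, and a reward $f(w)=e^{-\kappa w}$, such that*
$$
\bar r_\pi(f)<\delta\,\bar r_{\rm RPSJF}(f).
$$

For SPST and SRPT this holds under any tie-breaking rule. The example for SPST has two job sizes and a small $\kappa$. It does not conflict with the findings of [1] for equal sizes and large $\kappa$.

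### C. Analytical guarantee

**Theorem 2.** *In every stable GI/GI/1 queue and for every reward function $f$,*
$$
\bar r_{\rm RPSJF}(f)\ge\tfrac17\,\bar r^*(f).
$$
*Moreover, if $0<\varepsilon<1$ and $f_\varepsilon(w)=f(\varepsilon^2w/8)$, then $\bar r_{\rm RPSJF}(f_\varepsilon)\ge(1-\varepsilon)\,\bar r^*(f)$.*

For qubits, the second statement says that a coherence time longer by the factor $8/\varepsilon^2$ lets RPSJF recover a fraction $1-\varepsilon$ of the original optimum.

Theorem 2 rests on an explicit bound for the sojourn time distribution. Define
$$
\mu(D)=\mathbb E\min(Y,D),\qquad \Gamma(u)=\int_0^ux(v)\,dv,
$$
$$
B(D)=\max\{u\in[0,F(D)]:\ \Gamma(u)\le\mu(D)\}. \tag{4}
$$
Here $\mu(D)$ is the amount of time, per job, that lies within $D$ after some arrival. The quantity $B(D)$ is the largest fraction of jobs, each of size at most $D$, whose work fits into this time. Stability gives $B(D)\to1$ as $D\to\infty$.

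**Theorem 3.** *Consider a stable GI/GI/1 queue and $0<D<\infty$.*

*(a) We have $\bar r^*(\mathbf 1_{(0,D]})\le B(D)$ and $\bar r^*(\mathbf 1_{(0,D)})\le B(D-)$.*

*(b) Under RPSJF, every job $i$ satisfies $\mathbb P(W_i\le D)\ge B(D)/7$.*

*(c) Under RPSJF, every job $i$ satisfies $\mathbb P(W_i\le8D/\varepsilon^2)\ge(1-\varepsilon)B(D)$ for $0<\varepsilon<1$.*

*Proof of Theorem 2.* With $I_y$ as in (1), let
$$
\beta(f)=\int_0^{\sup f}\sup_{D\in I_y}B(D)\,dy.
$$
By (1), part (a) and the reverse Fatou lemma, $\bar r^*(f)\le\beta(f)$. By (1) and part (b), $\mathbb Ef(W_i)\ge\beta(f)/7$ for every $i$. By part (c), $\mathbb Ef_\varepsilon(W_i)\ge(1-\varepsilon)\beta(f)$. Averaging over $i$ completes the proof. ∎

In particular, the optimal reward always lies between $\beta(f)/7$ and $\beta(f)$.

## V. Proof of Theorem 3

Fix $D$, and write $\mu=\mu(D)$ and $B=B(D)$. Parts (b) and (c) are trivial if $B=0$, so for them we assume $B>0$.

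Tag job $i$ and condition on $U_i=u$, where $0<u<B$. Call a job *senior* if its rank is below $u$. Put
$$
s=u/B,\qquad x=x(u)\le D,\qquad \theta=D/x,\qquad \gamma=\Gamma(u).
$$
Since $x(\cdot)$ is non-decreasing and $\Gamma(B)\le\mu$,
$$
\gamma\le s\mu,\qquad (B-u)\,x\le\mu-\gamma. \tag{5}
$$
Let $V$ be the unfinished senior work at time $T_i$. It is independent of all later gaps and ranks.

We compare the queue with one whose gaps are $\hat Y=\min(Y,D)$. The use of truncated means to estimate renewal functions is classical [13].

**Lemma 4.** *Let $\sigma=(1+\theta)s/(1+\theta s)$. Then $\mathbb P(V>kx)\le\sigma^{k+1}$ for all integers $k\ge0$.*

**Lemma 5.** *For $0<t\le D$, the number $N$ of arrivals in $(T_i,T_i+t)$ satisfies*
$$
\mu\,\mathbb E[N+1]\le\max(2t,\ D+t/2).
$$

**Lemma 6.** *Let $h(s)=(1-s)/(1+2s)$. Then*
$$
\mathbb P(W_i\le D\mid U_i=u)\ge h(s)\Big(\frac{24}{25}-\frac{2ux}{\mu}\Big).
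$$

**Lemma 7.** *We have $\mathbb E[W_i\mid U_i=u]\le2D/(1-s)^2$.*

*Proof of Theorem 3.* (a) Let $I$ be $(0,D]$ or $(0,D)$. Schedule the first $n$ jobs so as to maximize the number with $W_i\in I$. These jobs are served within $\bigcup_{i\le n}[T_i,T_i+D]$, a set of measure $D+\sum_{i<n}\min(Y_i,D)$.

Let $q(v)=\frac1n\sum_i\mathbb P(W_i\in I\mid U_i=v)$ and $Q=\int_0^1q$. Since $0\le q\le1$ and $x(\cdot)$ is non-decreasing,
$$
\Gamma(Q)\le\int_0^1q(v)x(v)\,dv\le\mu+D/n.
$$
Also $Q\le\mathbb P(S\in I)$. The function $\Gamma$ is continuous and strictly increasing, and $\mu(\cdot)$ is continuous. Letting $n\to\infty$ gives both bounds.

(b) Put $\xi(s)=Bx(sB)/\mu$ for $0<s<1$. This function is nonnegative and non-decreasing, and $\int_0^1\xi=\Gamma(B)/\mu\le1$. Let $g(s)=sh(s)$ for $s\le1/2$, and $g(s)=0$ otherwise. Integrating Lemma 6 over $u<B/2$ gives
$$
\frac{\mathbb P(W_i\le D)}{B}\ge\frac{24}{25}\int_0^{1/2}h-2\int_0^1g\,\xi. \tag{6}
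$$
Direct integration gives
$$
\int_0^{1/2}h=\tfrac34\ln2-\tfrac14>0.2698,\qquad
\int_0^1g=\tfrac5{16}-\tfrac38\ln2<0.0526.
$$
Let $c=0.056$. We claim that $\int_t^1g\le c(1-t)$ for all $t\in[0,1]$. This is clear for $t\ge1/2$. On $[0,1/2]$ we have $g(s)\ge\min(s/2,1/8)$, and hence $c-g(s)\le(c-s/2)^+$. So for $t\le1/2$,
$$
\int_t^1(g-c)=\int_0^1g-c+\int_0^t(c-g)\le0.0526-c+c^2<0.
$$

Each superlevel set of $\xi$ is an interval ending at $1$. The claim therefore gives $\int g\xi\le c\int\xi\le c$. The right side of (6) is thus at least $0.96\cdot0.2698-0.112>1/7$.

(c) By Lemma 7 and Markov's inequality,
$$
\mathbb P\big(U_i<B,\ W_i>8D/\varepsilon^2\big)
\le B\int_0^1\min\Big(1,\frac{\varepsilon^2}{4(1-s)^2}\Big)ds\le\varepsilon B.
$$
Subtract this from $\mathbb P(U_i<B)=B$. ∎

## VI. Conclusion

In a stable GI/GI/1 queue with known sizes and free preemption, one simple discipline is within a factor $7$ of optimal for all bounded, nonnegative, non-increasing rewards. For arbitrary arrivals with sizes in $[1,P]$, the best factor for randomized disciplines is asymptotic to $\ln P$. We have not determined the best constant for renewal arrivals, either for RPSJF or over all disciplines that ignore the reward. We also do not know whether the term $O(\ln\ln P)$ in Theorem 1 can be replaced by a constant.

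## Appendix

### A. Proof of Lemma 1

Call a job *missed* if its size is at most $D/\Lambda$ and the lane discipline does not finish it on time. Fix a missed job $i$. Let $k$ be least with $\theta_k\ge S_i$, so that $\theta_k\le(1+\varepsilon)S_i$. Call lane $l$ *relevant* if $\theta_k\le\theta_l\le\theta_k/\varepsilon$.

A relevant lane spends at most $\theta_l/\alpha_l\le4CS_i/\varepsilon^2\le\varepsilon D$ on any job. Job $i$ itself needs at most $2CS_i/\varepsilon\le\varepsilon D$ in any lane. Being missed, it remains untaken until time $T_i+(1-\varepsilon)D$.

Hence, at every time in
$$
J_i=\big(T_i+\varepsilon D,\ T_i+(1-\varepsilon)D\big),
$$
each relevant lane is serving a job that it took while $i$ was available. That job arrived no earlier than $T_i$ and finishes by $T_i+D$, so it is on time.

Let $\phi(t)$ be the sum of rate divided by size over the on-time jobs in service at time $t$. Then $\int\phi=N_{\rm lane}(D)$. For $t\in J_i$, a telescoping sum gives
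$$
\phi(t)\ge\sum_{l\text{ relevant}}\frac{\alpha_l}{\theta_l}\ge\frac{1-\varepsilon}{C\theta_k}\ge\frac{1-\varepsilon}{(1+\varepsilon)CS_i}. \tag{7}
$$

Let $v(t)$ be the largest $1/S_i$ over missed jobs with $t\in[T_i,T_i+D]$, or zero if there is none. Define $v'$ in the same way from the intervals $J_i$. No schedule finishes more than $\int v$ missed jobs on time.

A union of intervals of common length $\ell$, with gaps $g_j$ between successive left endpoints, has measure $\ell+\sum_j\min(g_j,\ell)$. Applying this to the superlevel sets of $v$ and $v'$ gives $\int v'\ge(1-2\varepsilon)\int v$. Now use (7), and add the jobs that are not missed. The lemma follows with
$$
c_1=1+\frac{(1+\varepsilon)C}{(1-\varepsilon)(1-2\varepsilon)}=\ln P+O(1).\qquad∎
$$

### B. Proof of Lemma 2

We use the alternation idea of [7]. Put $t_0=-\infty$. Let $t_k$ be the least right endpoint among intervals starting at or after $t_{k-1}$. *Phase* $k$ consists of the intervals starting in $[t_{k-1},t_k)$. The phases can be recognized online. Every interval of phase $k$ ends at or after $t_k$, so a disjoint family contains at most one interval per phase.

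Choose a parity at random. During each phase $k$ of that parity, hold the shortest interval of the phase seen so far. During phase $k+1$, keep the held interval until it completes, replacing it only by a new interval that ends earlier. Such a replacement is shorter.

By the definition of $t_{k+1}$, the held interval completes by that time. If there is no phase $k+1$, it completes undisturbed. Thus each phase of the chosen parity yields a distinct completed interval that is no longer than any interval of that phase. ∎

### C. Proof of Lemma 3

Among the jobs with size in $(2^d,D]$, pick the first to arrive, then the first to arrive at least $D$ later, and so on. Suppose that $G$ jobs are picked. Their intervals are disjoint, so $N_{\pi_{\rm int}}(D)\ge G/2$ by Lemma 2.

Every job in this size range arrives in $[t,t+D)$ for a picked arrival time $t$. If on time, it is served within $[t,t+2D)$. Its size exceeds $D/2$, so at most $3G$ such jobs are on time in any schedule. This proves the first bound.

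Now let $k=d-b$, and let $a$ be the number of intervals that $\pi_b$ assigns to class $k$. They are disjoint. Any completed interval of length at most $2^k$ yields a sojourn time at most $2^{k+b}=2^d\le D$. Hence $N_{\pi_b}(D)\ge a/2$.

Suppose that a class $k$ job is rejected at time $t$. The intervals already assigned to its class then cover more than $(2^b-1)2^k$ time units after $t$. So at least $2^b$ of them end after $t$, and their jobs arrived in $(t-2^d,t]$.

Pick class $k$ rejection times greedily, at least $2^d$ apart. If $G'$ are picked, then $a\ge2^bG'$. Each rejected job of the class arrives in $[t,t+2^d)$ for a picked $t$. If on time, it is served within $[t,t+3\cdot2^d)$. Its size exceeds $2^{k-1}$, so at most $6\cdot2^bG'\le6a$ rejected jobs are on time. In total, at most $7a$ jobs of class $k$ are on time in any schedule. ∎

### D. Proof of Lemma 4

Let $S'_j=S_j\mathbf 1\{U_j<u\}$. Lindley's recursion gives
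$$
V=\max_{0\le k<i}\sum_{l=1}^k(S'_{i-l}-Y_{i-l}).
$$
So $V$ is stochastically dominated by the supremum $V^*$ of a random walk that starts at zero and has steps $S'-\hat Y$.

This walk rises only at senior steps. Grouping the steps into blocks, each ending at a senior step, therefore leaves $V^*$ unchanged. A block step is $\tilde S-Z$. Here $0<\tilde S\le x$, and $Z$ is an independent sum of a geometric number of copies of $\hat Y$, that number having mean $1/u$. The mean block step is $-(\mu-\gamma)/u<0$.

Let $\tau\ge1$ be the first index at which the block walk is at most zero. For a walk with negative mean, the duality of ladder epochs states that $\mathbb E\tau<\infty$ and $\mathbb P(V^*=0)=1/\mathbb E\tau$ [14, Section VIII.2].

For any $a>0$ we have $\mathbb E[Z-a\mid Z\ge a]\le D+\mu/u$. Indeed, the first partial sum of $Z$ to reach $a$ exceeds it by at most $D$. By memorylessness, the number of further terms has mean $(1-u)/u$.

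Conditioning on the position before the last block and on its $\tilde S$, we see that the block walk at time $\tau$ has mean at least $-(D+\mu/u)$. Wald's identity and (5) give
$$
\mathbb E\tau\le\frac{\mu+uD}{\mu-\gamma}
=\frac{\mu}{\mu-\gamma}+\theta\,\frac{ux}{\mu-\gamma}
\le\frac{1+\theta s}{1-s}.
$$
Thus $\mathbb P(V^*>0)\le\sigma$.

Each new strict maximum of the walk exceeds the previous one by at most $x$. The event $V^*>kx$ therefore requires at least $k+1$ of them. By the strong Markov property, this has probability at most $\sigma^{k+1}$. ∎

### E. Proof of Lemma 5

Let $\hat T_k$ be the sum of the first $k$ truncated gaps after $T_i$, and let $\tau=\min\{k:\hat T_k\ge t\}$. Then $N+1\le\tau$, and Wald's identity gives $\mu\,\mathbb E\tau=\mathbb E\hat T_\tau$.

If the last step is smaller than $t$, then $\hat T_\tau\le2t$. Condition now on the opposite event, if it has positive probability. A step of size at least $t$ crosses $t$ from every point of $[0,t)$. Hence the conditional law of $X=\hat T_{\tau-1}$ is proportional to the renewal measure $H=\sum_{k\ge0}\mathbb P(\hat T_k\in\cdot)$ on $[0,t)$.

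The strong Markov property at the first entrance to $[y,t)$ gives $H([y,t))\le H([0,t-y))$. So $X$ is stochastically at most $t-X$, and its conditional mean is at most $t/2$. The conditional mean of $\hat T_\tau$ is therefore at most $D+t/2$. ∎

### F. Proof of Lemma 6

Let $m=\lfloor\theta\rfloor\ge1$, $t=mx$ and $\nu=ux/\mu$. Let $N$ be as in Lemma 5, and let $A$ be the number of senior jobs among those $N$. Given $N$, the variable $A$ is binomial with parameters $N$ and $u$. The pair $(N,A)$ is independent of $V$.

While the tagged job is present, the server works only on it or on senior jobs. So $V+x+Ax\le mx$ implies $W_i\le mx\le D$. By Lemma 4, given $A=a<m$, this event has probability at least $1-\sigma^{m-a}$. By concavity in $a$, that is at least $(1-\sigma^m)(1-a/m)$.

Since $1+\theta<m+2\le3m$, Bernoulli's inequality gives
$$
\sigma^{-m}=\Big(1+\frac{1-s}{(1+\theta)s}\Big)^m\ge1+\frac{1-s}{3s}.
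$$
Hence $1-\sigma^m\ge h(s)$, and
$$
\mathbb P(W_i\le D\mid U_i=u)\ge h(s)\,\mathbb E(1-A/m)^+.
$$
It remains to bound the last expectation.

*Case 1: $m\ge2$.* Here $D<(m+1)x\le3t/2$. Lemma 5 gives $\mathbb EA\le2ut/\mu=2m\nu$. So the expectation is at least $1-2\nu$.

*Case 2: $m=1$.* Here $D<2x$, so Lemma 5 gives $u\,\mathbb E[N+1]\le5\nu/2$. For every integer $n\ge0$,
$$
(1-u)^n\ge\tfrac{24}{25}-\tfrac45\,u(n+1). \tag{8}
$$
This is clear for $n=0$. For $n\ge1$, put $z=(1-u)^{(n+1)/2}$. Bernoulli's inequality gives $z\ge1-u(n+1)/2$. Then (8) follows from $(1-u)^n\ge z^2\ge\frac85z-\frac{16}{25}$. Therefore
$$
\mathbb E(1-A)^+=\mathbb E(1-u)^N\ge\tfrac{24}{25}-2\nu.\qquad∎
$$

### G. Proof of Lemma 7

By Lemma 4,
$$
\mathbb EV\le\frac{x\sigma}{1-\sigma}=\frac{(x+D)s}{1-s}\le\frac{2Ds}{1-s}.
$$
Number the jobs after the tagged one $1,2,\dots$. Let $\hat Y_j$ be the truncated gap before job $j$. Let $S'_j$ be its size if it is senior, and zero otherwise.

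Let $\eta$ be the first $l$ with $V+x+\sum_{j\le l}(S'_j-\hat Y_j)\le0$. At $l=\eta$ this sum is at least $-D$. Wald's identity gives $(\mu-\gamma)\mathbb E\eta\le\mathbb EV+x+D$.

Put $Z=V+x+\sum_{j\le\eta}S'_j$. Since $Z\le\sum_{j\le\eta}\hat Y_j$, at most $\eta$ jobs arrive in $(T_i,T_i+Z]$. The tagged job and all senior work available by then total at most $Z$, so $W_i\le Z$. By Wald's identity and (5),
$$
\mathbb EZ=\mathbb EV+x+\gamma\,\mathbb E\eta\le\frac{\mu}{\mu-\gamma}(\mathbb EV+2D)\le\frac{2D}{(1-s)^2}.\qquad∎
$$

### H. Proof of Proposition 1

Let $K\ge2$ be an integer. In both examples, a gap is either short or long, and the long gaps divide the jobs into i.i.d. *clusters*. We bound the reward of a cluster in terms of its own data, whatever work is left over from earlier clusters. The law of large numbers then bounds $\bar r_\pi$.

*Example 1: SPST.* Let $Y=K^5$ with probability $K^{-3}$, and $Y=1$ otherwise. Let $S$ be $K$ or $K^2$ with equal probability, and let $\kappa=K^{-4}$. Then $\mathbb EY>K^2>\mathbb ES$. Since $\mu(K^4)\ge K$ and $\Gamma(1/2)=K/2$, we have $B(K^4)\ge1/2$. Theorem 3(b) gives $\bar r_{\rm RPSJF}(f)\ge1/(14e)$.

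Consider a cluster of $N$ jobs, where $\mathbb EN=K^3$, and shift time so that its job $i$ arrives at time $i$. For a deadline $D$, its on-time jobs finish by time $N+D$. At most $N/K$ of its jobs finish by time $N$.

If $j\ge i+K^2$, the predicted sojourn time of $j$ at time $t$ is at most $t-j+K^2\le t-i$. This is less than that of an unfinished job $i$. So SPST never serves $i$ while $j$ is present.

Let $i$ be the least index that finishes in $(N,N+D]$, if there is one. Then jobs $i+K^2,\dots,N$ all finish by time $N+D$. At most $n_0=\lfloor(N+D)/K^2\rfloor$ of them have size $K^2$. Given $N$, the longest final segment of the cluster with at most $n_0$ such jobs has mean length at most $2(n_0+1)$. The expected number of on-time jobs in the cluster is therefore at most
$$
K^2+K^2+\frac{2(K^3+D)}{K^2}+2.
$$
The reward $e^{-\kappa w}$ is obtained by averaging over an exponential deadline $D$ of mean $K^4$. A cluster thus earns at most $4K^2+2K+2\le6K^2$ in expectation. Hence $\bar r_{\rm SPST}(f)\le6/K$.

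*Example 2: the other disciplines.* Fix any $\kappa>0$. Let $S=K$. Let $Y=3K$ with probability $1/K$, and $Y=K-1$ otherwise. Then $\mathbb EY>K$ and $B(K)\ge(K-1)/K\ge1/2$. So $\bar r_{\rm RPSJF}(f)\ge e^{-\kappa K}/14$. A cluster has $N$ jobs, with $\mathbb EN=K$.

- SRPT, FCFS, non-preemptive LCFS and PSJF with ties to the oldest job never preempt here. A cluster lies within one busy period, so the starting times of its jobs are congruent modulo $K$. Its arrivals are $K-1$ apart, so the waiting time of its $k$th job is congruent to $k$ plus a constant. Each nonnegative integer is thus the waiting time of at most $N/K+1$ of its jobs.
- Under PS, jobs leave in order of arrival. The $k$th job of a cluster therefore has $W\ge kK-(k-1)(K-1)=K+k-1$.
- Under preemptive LCFS, which here equals PSJF with ties to the newest job, each job waits for all later jobs of its cluster. The $k$th job from the end has $W\ge kK\ge K+k-1$.

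In every case,
$$
\bar r_\pi(f)\le\frac2K\cdot\frac{e^{-\kappa K}}{1-e^{-\kappa}}.
$$
Letting $K\to\infty$ in the two examples proves the proposition. ∎
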